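# Jumps of empirical Fréchet mean curves and local Fréchet curve predictors in manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean curves and regression curves in a manifold are computed by minimizing, at each time, a weighted sum of squared geodesic distances. The outcome is commonly assumed to be unique and continuous. It is shown that this fails for smooth data with a smooth, nondegenerate population curve, at a frequency governed by the codimension $k$ of the cut locus. In the two-dimensional sphere and in planar shape spaces, where $k=2$, the jump times converge to a Poisson process with explicit intensity. The limit is the same for Nadaraya–Watson and local linear weights, and does not depend on the kernel or the bandwidth. In two-point homogeneous spaces with $k\ge3$, the probability of a jump is an explicit constant times $N^{2-k}$ to first order, where $N$ is the effective sample size. In any compact manifold whose cut locus contains a hypersurface, the empirical mean of $n$ nondegenerate random curves has at least of order $n$ jumps.

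### Highlights

- The limiting probability that an empirical Fréchet curve in the sphere is continuous is computed. It is in general strictly between zero and one.
- Codimension two separates manifolds where jumps are rare from manifolds where their number diverges.

## 1. Introduction

Satellite tracks, geomagnetic directions and moving shapes are curves in a manifold. Their analysis usually starts from the empirical Fréchet mean curve, which supplies the time-varying tangent space. Kernel weights turn the same construction into a curve predictor. Ruiz-Medina and Torres-Signes [20] use both objects in the sphere, to predict the Earth's magnetic field from the trajectory of the MAGSAT spacecraft. These trajectories go round the Earth, so nothing confines the sample to a hemisphere. One should then ask whether minimizing separately at each time produces a continuous curve at all.

Two answers are available. Data in a sufficiently small ball have a unique mean [1], and the functional principal component theory of Dai and Müller [7] keeps the data away from the cut locus of the mean. Without such a restriction, the sample mean of absolutely continuous data is almost surely unique at each *fixed* time [2]. This says nothing about all times at once. Uniqueness of the estimated curve is therefore taken as a hypothesis, as in condition (L0) of [6]; see also [5, 13]. It is known that location statistics for directional data must have singularities for topological reasons [8], but this does not say how often a large sample meets them.

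The effect of the cut locus on a single sample mean has been studied at the scale $n^{-1/2}$ and above; see [9, 11, 12, 15], and more recently [17, 18]. The closest work is that of Hotz and Huckemann [11] in the circle, and of Le and Barden [15], who show that a Fréchet mean avoids the cut loci of the data. To our knowledge, the frequency of jumps of a Fréchet curve has not been determined before.

Jumps occur at the finer scale $1/n$. In the sphere, each observation adds to the criterion a conical peak at its antipode. When that peak passes through the minimizer, the minimizer either slides round it or jumps across it. It jumps when the peak crosses a certain flat ellipsoid, of dimension $k-1$ and diameter of order $1/n$. With $n$ moving peaks, this happens about $n^{2-k}$ times. In $\mathbb S_2$, Theorem 1 gives

$$
P(\hat\mu_n\text{ is continuous})\to\exp\Big\{-2\pi\int_0^1\Big(\frac1{h_1}-\frac1{h_2}\Big)f(t,-\mu)\,E\big[|\langle \dot Y+\dot\mu,e_1\rangle|\,\big|\,Y(t)=-\mu\big]\,dt\Big\}. \tag{1}
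$$

Here $\mu=\mu(t)$ is the population mean and $f(t,\cdot)$ is the density of $Y(t)$. The numbers $h_1\le h_2$ are the eigenvalues of the Hessian of $\frac12E\,d^2(\cdot,Y(t))$ at $\mu(t)$, and $e_1$ is a unit eigenvector for $h_1$.

The main difficulty is that every sample curve moves the minimizer by an amount comparable to the size of the ellipsoid. Removing one curve can therefore create or destroy jumps at any time. We show that these displacements integrate out of all factorial moments. In codimension one many curves act simultaneously, and an exchangeability argument is used instead.

Section 2 gives the background and assumptions. The jump law for $k\ge2$ is proved in Section 3. Manifolds with a cut hypersurface are treated in Section 4. Section 5 computes an example, and Section 6 contains final comments. A finite-dimensional minimization problem is solved in Appendix A.

## 2. Background and assumptions

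Let $\mathcal M$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d$ and diameter $D$. Put $\phi(p,y)=\frac12d_{\mathcal M}^2(p,y)$, which is $D$-Lipschitz in $p$. The symbol $\nabla$ acts on $p$, and $\mathbb T=[0,1]$. The letters $c,C$ denote positive constants that do not depend on $n$.

The regressor takes values in a compact Riemannian manifold $\mathcal X$ without boundary, of dimension $q\ge0$. Given bivariate curves $Z_i=(X_i,Y_i):\mathbb T\to\mathcal X\times\mathcal M$ and a fixed regressor curve $x$, define

$$
F_n(t,p)=\frac1N\sum_{i=1}^nW_i(t)\,\phi(p,Y_i(t)),\qquad W_i(t)=K\Big(\frac{d^2_{\mathcal X}(X_i(t),x(t))}{h^2}\Big),\qquad N=nh^q. \tag{2}
$$

For $q=0$, the space $\mathcal X$ is a point, and we set $h=1$, $W_i=K(0)=1$ and $N=n$. Integration over $\mathbb R^0$ means evaluation at $0$.

An *empirical Fréchet curve* is any selection $\hat\mu_n(t)\in\arg\min F_n(t,\cdot)$. It is the sample mean curve if $q=0$, and the Nadaraya–Watson curve predictor if $q\ge1$. Constant curves $Z_i$ with a moving $x$ give ordinary kernel Fréchet regression.

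A time at which the minimizer is not unique is a *tie*, and $\mathcal T_n$ is the set of ties. By compactness, every selection is continuous at each time outside $\mathcal T_n$. An isolated tie is a *jump* if the minimizer has different left and right limits there. Let $J_n$ be the least number of discontinuities of a selection.

### 2.1 Assumptions

**(i)** The $Z_i$ are independent copies of $Z=(X,Y)$. This curve takes values in the set $\mathcal K$ of $C^1$ curves whose velocity is bounded by $L$ and is $L$-Lipschitz. The curve $x$ has Lipschitz velocity. If $q\ge1$, then $K$ is $C^2$, positive on $[0,1)$ and zero on $[1,\infty)$, with $\int_{\mathbb R^q}K(|u|^2)du=1$, and $h=n^{-\gamma}$ with $0<\gamma<1/(q+2)$.

**(ii)** The variable $Z(t)$ has a density $f(t,\xi,y)$, of class $C^1$ in all its arguments. There are finite measures $Q_{t,\xi,y}$ on $\mathcal K$, weakly continuous in $(t,\xi,y)$, such that

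$$P\big(Z\in dw,\ Z(t)\in d\xi\,dy\big)=Q_{t,\xi,y}(dw)\,d\xi\,dy .$$

Here $\mathcal K$ carries the $C^1$ topology, in which it is compact.

**(iii)** The function $F(t,p)=\int\phi(p,y)f(t,x(t),y)\,dy$ has a minimizer $\mu(t)$ satisfying

$$F(t,p)-F(t,\mu(t))\ge c\,d^2_{\mathcal M}(p,\mu(t)),\qquad t\in\mathbb T,\ p\in\mathcal M.$$

**Remark 1.** The measure $Q_{t,\xi,y}$ is the conditional law of $Z$ given $Z(t)=(\xi,y)$, multiplied by $f(t,\xi,y)$. Its continuity is the usual hypothesis behind Rice formulas [3]. Condition (iii) makes $\mu$ unique and continuous, and excludes the degenerate Hessians of [9]. Condition (i) allows the usual bandwidth $h=n^{-1/(q+4)}$.

## 3. Fréchet curves in two-point homogeneous spaces

In this section, $\mathcal M$ is a sphere $\mathbb S_d$ with $d\ge2$, a complex or quaternionic projective space, or the Cayley plane. We use the following facts (see Chapter 3 of [4]). The cut locus of $y$ is $C(y)=\{p:d_{\mathcal M}(p,y)=D\}$. It is a submanifold of codimension $k=d,2,4,8$, respectively. The function

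$$r(p,y)=D-d_{\mathcal M}(p,y)=\operatorname{dist}(p,C(y))=\operatorname{dist}(y,C(p))$$

has a smooth square where $r<D$, and

$$\phi=\tfrac12D^2-Dr+\tfrac12r^2,\qquad \operatorname{vol}\{y:r(p,y)\le\varepsilon\}\le C\varepsilon^k. \tag{3}$$

Put $\zeta(p,y)=\frac12\nabla r^2$. This vector has length $r$, and is tangent to the normal geodesic from $C(y)$ to $p$. When $r(p,y)=0$, let $V\subset T_p\mathcal M$ be the normal space of $C(y)$, and let $\Pi$ be the orthogonal projection onto $V$. At such a pair, $\nabla\zeta=\Pi$. The derivative of $\zeta$ in $y$ vanishes along $C(p)$, and maps the normal space of $C(p)$ isometrically onto $V$.

### 3.1 The jump law

Lemma 1 below shows that $\mu$ is $C^1$ and that $H(t)=\nabla^2F(t,\mu(t))$ exists. By (iii), $H(t)$ is positive definite.

Consider a curve with $Y(t)=y\in C(\mu(t))$, and take $V$ and $\Pi$ at $(\mu(t),y)$. Let $b_1\ge\dots\ge b_k$ be the eigenvalues of $B=\Pi H(t)^{-1}|_V$, and let $e_1$ be a unit eigenvector for $b_1$. Let $v\in V$ be the derivative of $s\mapsto\zeta(\mu(s),Y(s))$ at $s=t$. Thus $v$ is the velocity of $\mu$ relative to the moving cut locus. Define

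$$
\lambda(t)=\omega_{k-1}D^{k-1}\int_{\mathbb R^q}K(|u|^2)^{k-1}du\int_{C(\mu(t))}\prod_{l=2}^k(b_1-b_l)\int_{\mathcal K}|\langle v,e_1\rangle|\,dQ_{t,x(t),y}\;dy, \tag{4}
$$

and $\Lambda=\int_0^1\lambda(t)\,dt$. Here $\omega_{k-1}$ is the volume of the unit ball of $\mathbb R^{k-1}$, and $dy$ is the Riemannian volume of $C(\mu(t))$, a unit mass for spheres. The integrand vanishes when $b_1=b_2$, so the choice of $e_1$ is immaterial.

One more condition is required.

**(iv)** For almost every $(t,(X,Y))$ under the measure $dt\int_{C(\mu(t))}Q_{t,x(t),y}\,dy$, there is no $s\ne t$ with both $X(s)=x(s)$ and $Y(s)\in C(\mu(s))$. If $q\ge1$, the set $\{s:X(s)=x(s)\}$ is also Lebesgue null.

This excludes, for instance, exactly periodic data, for which each jump is repeated.

**Theorem 1.** *Assume (i)–(iv).*

*(a) Outside an event of probability $o(N^{2-k})$, every tie is a jump, $J_n=|\mathcal T_n|$, and all minimizers lie within $C/N$ of a $C^1$ curve $\tilde\mu_n$. This curve converges to $\mu$ in $C^1$, in probability.*

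*(b) If $k=2$, then $\mathcal T_n$ converges in distribution to a Poisson process on $\mathbb T$ with intensity $\lambda$. In particular, $P(J_n=0)\to e^{-\Lambda}$.*

*(c) If $k\ge3$, then $P(J_n\ge1)=(\Lambda+o(1))N^{2-k}$ and $P(J_n\ge2)=o(N^{2-k})$.*

**Remark 2.** In $\mathbb S_2\subset\mathbb R^3$, one has $D=\pi$, $b_l=1/h_l$ and $v=\dot Y+\dot\mu$, which gives (1). Rotational symmetry about $\mu(t)$ forces $h_1=h_2$, so isotropic models have $\Lambda=0$. In complex projective space, which is Kendall's space of planar shapes, $V$ ranges over the complex lines. There $b_1=b_2$ for all of them exactly when $H(t)$ commutes with the complex structure.

### 3.2 A smooth reference curve

Put $\delta=(\log n)^2/N$, so that $1/N\ll\delta\ll h$. Choose a smooth even function $\chi$ with $\chi(s)=|s|$ for $|s|\ge1$. Define $\phi_\delta$ by replacing $-Dr$ in (3) with $-D\delta\chi(r/\delta)$. It is smooth on $\mathcal M^2$ and equals $\phi$ where $r\ge\delta$. Its derivatives of order $l\ge1$ are bounded by $C_l(r\vee\delta)^{1-l}$.

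Let $\tilde F_n$ be (2) with $\phi_\delta$ in place of $\phi$, and let $\tilde\mu_n(t)$ minimize $\tilde F_n(t,\cdot)$. Write

$$\|G\|_*=\sup_{t,p}\big(|G|+|\nabla G|+|\nabla^2G|+|\partial_t\nabla G|\big).$$

Curve $i$ is *$l$-close* to $(t,p)$ if $d_{\mathcal X}(X_i(t),x(t))\le lh$ and $r(p,Y_i(t))\le l\delta$. For fixed $(t,p)$ and $l\le4$, this has probability at most $Ch^q\delta^k$.

A sequence of samples, one for each $n$, is *regular* if $\|\tilde F_n-F\|_*\to0$ and the number of curves 2-close to $(t,p)$ is $O(\log n)$, uniformly in $(t,p)$. When curves are added or removed, $N$, $h$ and $\delta$ are left unchanged.

**Lemma 1.** *The derivatives $\nabla^2F$ and $\partial_t\nabla F$ exist and are continuous, and $\mu$ is $C^1$. There are events $\Omega_n$, with $P(\Omega_n^c)$ smaller than any power of $1/n$, such that every sequence of samples taken from $\Omega_n$ is regular. The same holds for samples of size $n-m$, with $m$ fixed.*

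*Proof.* By (3), $\int_{r\le\delta}r^{-1}dy\le C\delta^{k-1}\to0$. Hence $\phi_\delta$ and its first two derivatives in $p$ converge in $L^1(dy)$, uniformly in $p$. In normal coordinates along $x$, the function

$$f_h(t,y)=h^{-q}\int K\big(d^2_{\mathcal X}(\xi,x(t))/h^2\big)f(t,\xi,y)\,d\xi$$

is seen to converge uniformly to $f(t,x(t),y)$, together with its time derivative. Since $E\tilde F_n=\int\phi_\delta f_h\,dy$, the function $F$ has the stated derivatives, and $\|E\tilde F_n-F\|_*\to0$. The implicit function theorem shows that $\mu$ is $C^1$.

We have $|\dot W_i|\le C/h$. Each summand of $\tilde F_n$ therefore has $\|\cdot\|_*$-norm at most

$$C\{(N\delta)^{-1}+(Nh)^{-1}\}\le C(\log n)^{-2}. \tag{5}$$

At a fixed $(t,p)$, each of the four quantities in the norm has variance at most

$$\frac CN\Big(h^{-2}+\int(r\vee\delta)^{-2}dy\Big)\le Cn^{-c}.$$

By Bernstein's inequality, a deviation larger than $(\log n)^{-1/2}$ has probability at most $C\exp\{-c(\log n)^{3/2}\}$. These quantities are Lipschitz in $(t,p)$, with constants polynomial in $n$. A union bound over a grid of polynomial size gives uniformity.

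Finally, the probability that at least $\log n$ curves are 3-close to a given grid point is at most $(CN\delta^k)^{\log n}$, and $N\delta^k\le n^{-c}$ for large $n$. A second union bound finishes the proof. ∎

**Lemma 2.** *There is a constant $R$ such that the following statements hold along every regular sequence, for large $n$.*

*(a) The curve $\tilde\mu_n$ is unique and $C^1$, and converges to $\mu$ in $C^1$. Adding or removing $m$ curves of $\mathcal K$, with $m$ fixed, preserves regularity and moves $\tilde\mu_n$ by at most $Rm/N$.*

*(b) Suppose that at most one curve is 2-close to $(t,\tilde\mu_n(t))$. Then all minimizers of $F_n(t,\cdot)$ lie within $R/N$ of $\tilde\mu_n(t)$. If $t$ is a tie, there is such a curve $i$, and $r(\tilde\mu_n(t),Y_i(t))\le R/N$.*

*Proof.* Both $F_n$ and $\tilde F_n$ converge uniformly to $F$. By (iii), their minimizers eventually lie in a small convex ball about $\mu(t)$, on which $\nabla^2\tilde F_n\ge c$. In this ball,

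$$d_{\mathcal M}(p,\tilde\mu_n(t))\le C|\nabla\tilde F_n(t,p)|. \tag{6}$$

The velocity of $\tilde\mu_n$ is $-(\nabla^2\tilde F_n)^{-1}\partial_t\nabla\tilde F_n$, which converges uniformly to $\dot\mu$. One curve changes $\nabla\tilde F_n$ by at most $C/N$. Together with (5) and (6), this proves (a).

Near a minimizer $p$ of $F_n(t,\cdot)$, the difference $F_n-\tilde F_n$ has Lipschitz constant $O(\log n/N)$. This bounds $|\nabla\tilde F_n(t,p)|$, so (6) puts $p$ within $o(\delta)$ of $\tilde\mu_n(t)$. In the ball of radius $\delta$ about $\tilde\mu_n(t)$, the hypothesis of (b) makes $F_n-\tilde F_n$ either zero or a single term

$$N^{-1}W_i(t)\,(\phi-\phi_\delta)(\cdot,Y_i(t)).$$

This term is $C/N$-Lipschitz, so (6) now gives the distance bound $C_1/N$. Its Hessian has norm at most $C/(Nr)$. Suppose that the term is absent, or that $r(\tilde\mu_n(t),Y_i(t))>R/N$ with $R$ large. Then $F_n(t,\cdot)$ is strictly convex in the ball of radius $C_1/N$, and $t$ is not a tie. ∎

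A statement that holds along every sequence taken from $\Omega_n$ holds uniformly on $\Omega_n$. We use this without further mention.

### 3.3 Passages of sample curves near the cut locus

Divide $\mathbb T$ into windows $[t_a,t_{a+1})\cap\mathbb T$, with $t_a=a/N$. Call $(i,a)$ a *passage* if

$$d_{\mathcal X}(X_i(t_a),x(t_a))\le3h,\qquad r(\tilde\mu_n(t_a),Y_i(t_a))\le R'/N.$$

Since all speeds are bounded, $R'$ can be fixed so that a tie in window $a$, as in Lemma 2(b), makes $(i,a)$ a passage.

Let $I_{i,a}$ be the indicator that $(i,a)$ is a passage and window $a$ contains a tie. Let $I^*_{i,a}\le I_{i,a}$ indicate that, in addition, this window contains exactly one tie, that this tie is a jump, and that $I_{i,a'}=0$ for all $a'\ne a$.

Fix $m\ge1$, and call curves $m+1,\dots,n$ the *background*. Let $G_n$ be their smoothed criterion, and $\nu_n$ its minimizing curve. Window $a$ is *crowded* if a background curve is 3-close to $(t_a,\nu_n(t_a))$.

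**Lemma 3.** *Fix a regular sequence of backgrounds and a finite union of intervals $A\subset\mathbb T$. With the expectation taken over $Z_1,\dots,Z_m$, the quantity*

$$(nN^{k-2})^m\sum_{t_{a_1},\dots,t_{a_m}\in A}E\prod_{j=1}^mI_{j,a_j} \tag{7}$$

*is eventually bounded by a constant $C_m$. If the proportion of crowded windows tends to zero, it converges to $(\int_A\lambda)^m$. The same holds with $I^*$ in place of $I$.*

*Proof.* **Step 1: rescaling.** To a window $a$ and a curve $w=(X,Y)$ with $r(\nu_n(t_a),Y(t_a))<D/2$, attach the state

$$(t,w,u,z)=\big(t_a,\ w,\ d_{\mathcal X}(X(t_a),x(t_a))/h,\ N\zeta(\nu_n(t_a),Y(t_a))\big)$$

in $\mathbb T\times\mathcal K\times[0,\infty)\times T\mathcal M$. Let $\pi_n$ be $nN^{k-2}$ times the sum over $a$ of the distributions of the state of $Z$. Then (7) is the integral of an indicator with respect to $\pi_n^{\otimes m}$.

By Lemma 2(a), passages have states in a compact set $\{u\le3,\ |z|\le R'+Rm\}$. Each window gives this set mass at most $CnN^{k-2}h^qN^{-k}=C/N$. This proves boundedness. It also shows that crowded windows can be discarded, which we do from now on.

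Use (ii), with normal coordinates of scale $h$ about $x(t_a)$ and tubular coordinates of scale $1/N$ about $C(\nu_n(t_a))$. The Jacobian is $h^qN^{-k}(1+o(1))$. Asymptotically, $N\zeta$ is an isometry from the rescaled normal coordinate onto $V$. By continuity of $Q$, the sum over $a$ is a Riemann sum. Hence $\pi_n$ converges vaguely to the measure $\pi$ given by

$$\int\psi\,d\pi=\int_0^1dt\int_{C(\mu(t))}dy\int Q_{t,x(t),y}(dw)\int_{\mathbb R^q}du\int_Vdz\ \psi(t,w,|u|,z). \tag{8}$$

**Step 2: generic states.** For $\pi^{\otimes m}$-almost every tuple $(\tau_j,w_j,u_j,z_j)_{j\le m}$, with $w_j=(X_j,Y_j)$, the times $\tau_j$ are distinct and interior, $u_j\ne1$, and (iv) holds for each $j$. If $q\ge1$, Fubini's theorem also gives $X_l(\tau_j)\ne x(\tau_j)$ for $l\ne j$. If $q=0$, then (iv) gives $Y_l(\tau_j)\notin C(\mu(\tau_j))$. Put $\kappa_j=DK(u_j^2)$, and

$$g_j=\sum_{l\le m,\ l\ne j}\log_{\mu(\tau_j)}Y_l(\tau_j)\quad\text{if }q=0,\qquad g_j=0\quad\text{if }q\ge1.$$

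With $H,V,\Pi,B,v$ evaluated at $(\tau_j,w_j)$, define a line and a flat ellipsoid in $V$ by

$$\ell_j(s)=z_j+\Pi H^{-1}g_j+sv,\qquad \Sigma_j=\{\kappa_j(b_1-B)e:\ e\in V,\ |e|\le1\}\subset e_1^\perp. \tag{9}$$

Outside a Lebesgue null set of $z_j$, one of two cases occurs.

- *Miss:* $\ell_j([0,1])$ does not meet $\Sigma_j$.
- *Crossing:* $\kappa_j>0$, $b_1>b_2$, $\langle v,e_1\rangle\ne0$, and $\ell_j(s_0)$ lies in the relative interior of $\Sigma_j$ for some $s_0\in(0,1)$.

The crossing values of $z_j$ form a cylinder of volume

$$|\langle v,e_1\rangle|\,\omega_{k-1}\kappa_j^{k-1}\prod_{l=2}^k(b_1-b_l). \tag{10}$$

The vector $g_j$ only translates this cylinder, and it does not depend on $z_1,\dots,z_m$. Integrating these variables first, we find from (8) and (10) that the tuples with $m$ crossings and all times in $A$ have measure $(\int_A\lambda)^m$.

It remains to prove the following claim. *Whenever states from uncrowded windows converge, along a subsequence, to a tuple as above, $I_{j,a_j}$ and $I^*_{j,a_j}$ eventually equal one in the crossing case and zero otherwise.* The lemma then follows from the extended continuous mapping theorem ([22], Theorem 18.11), applied on a compact set with $\pi^{\otimes m}$-null boundary.

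**Step 3: the local criterion.** Fix $j$, and write

$$t=t_{a_j}+s/N,\qquad p=\exp_{\nu_n(t)}(\eta/N),$$

where $s$ and $\eta$ are bounded, and tangent spaces are identified by parallel transport. Only curve $j$ can be 2-close to $(t,\tilde\mu_n(t))$. By Lemma 2, the minimizers of $F_n(t,\cdot)$ have bounded $\eta$. If $u_j>1$, curve $j$ has weight zero, so $F_n=\tilde F_n$ in this region and there is no tie. Assume $u_j<1$. We examine the three contributions to $N^2F_n(t,p)$.

The background contributes $N^2G_n$. Since $\|G_n-F\|_*\to0$ and $\nabla G_n(t,\nu_n(t))=0$,

$$N^2\{G_n(t,p)-G_n(t,\nu_n(t))\}\to\tfrac12\langle H\eta,\eta\rangle,$$

with two derivatives in $\eta$. The derivative in $s$ tends to $\langle\partial_t\nabla F+H\dot\mu,\eta\rangle$, which is zero.

The curves $l\le m$ with $l\ne j$ have weight zero if $q\ge1$. If $q=0$, their terms are smooth in $p$. After subtraction of their values at $\eta=0$, they contribute $-\langle g_j,\eta\rangle$ in the limit.

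By (3), curve $j$ contributes

$$W_j(t)\big\{\tfrac12ND^2-D|N\zeta|+|N\zeta|^2/(2N)\big\}.$$

Here $N\zeta(p,Y_j(t))\to z_j+sv+\Pi\eta$, with one derivative in $s$ and two in $\eta$, because $\nu_n$ and the sample curve converge in $C^1$. Also $DW_j\to\kappa_j$, and $\partial_sW_j=O(1/(Nh))\to0$.

Thus, after subtraction of a function of $s$ alone, $N^2F_n$ becomes a function $\Phi_n$ with

$$\Phi_n(s,\eta)\to\Phi(s,\eta)=\tfrac12\langle H\eta,\eta\rangle-\langle g_j,\eta\rangle-\kappa_j|z_j+sv+\Pi\eta|. \tag{11}$$

The convergence is locally uniform. Where the last norm is nonzero, it also holds for $\partial_s$, $\nabla_\eta$ and $\nabla^2_\eta$. Translating $\eta$ by $H^{-1}g_j$ turns $\Phi(s,\cdot)$, up to a constant, into the function of Lemma 5 in Appendix A, with $z=\ell_j(s)$.

**Step 4: counting ties.** Consider a compact set of values of $s$ with $\ell_j(s)\notin\Sigma_j$. By Lemma 5, $\Phi(s,\cdot)$ has a single minimizer, near which it is smooth with positive definite Hessian. By (11) and compactness, $\Phi_n(s,\cdot)$ eventually has a single minimizer for all these $s$. This proves the claim for a miss.

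At a crossing, $\Phi(s_0,\cdot)$ has two nondegenerate minimizers. They correspond to unit vectors $e_\pm$ with $e_+-e_-=2\vartheta e_1$ and $\vartheta>0$. Take small disjoint balls about them. For $s$ near $s_0$ and large $n$, the function $\Phi_n(s,\cdot)$ is strictly convex in each ball, with an interior minimum of value $M_n^\pm(s)$. All its global minimizers lie in these balls.

We have $M_n^+(s_0)-M_n^-(s_0)\to0$. By the envelope theorem, the derivative of $M_n^+-M_n^-$ is uniformly close to

$$-\kappa_j\langle e_+-e_-,v\rangle=-2\kappa_j\vartheta\langle e_1,v\rangle\ne0.$$

The difference therefore vanishes exactly once near $s_0$, and changes sign there. This tie is a jump. The line $\ell_j$ meets $\Sigma_j$ only once, so for each fixed $S$ there is eventually no other tie with $|s|\le S$.

Finally, let $(j,a')$ be another passage. Any limit point of $t_{a'}$ equals $\tau_j$, by (iv). Near $\tau_j$, the derivative of $t\mapsto\zeta(\nu_n(t),Y_j(t))$ is close to $v\ne0$. Hence $|t_{a'}-t_{a_j}|=O(1/N)$, and window $a'$ contains no tie. Thus $I^*_{j,a_j}=1$ eventually, which proves the claim. ∎

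### 3.4 Proof of Theorem 1

On $\Omega_n$, two curves that are 3-close to $(t_a,\tilde\mu_n(t_a))$ are 4-close to the corresponding point computed without them. That point is independent of both curves. The probability that this happens for some pair and some window is thus at most

$$P(\Omega_n^c)+CNn^2(h^q\delta^k)^2=O\big(N^{3-2k}(\log n)^{4k}\big)=o(N^{2-k}). \tag{12}$$

Outside this event and $\Omega_n^c$, Lemma 2(b) applies at all times. Each window containing a tie then has $I_{i,a}=1$ for exactly one $i$.

Removing one curve in the same way shows that the expected proportion of crowded windows is $O(N\delta^k)+o(1)$, which tends to zero. We can now integrate Lemma 3 over the background, by bounded convergence. Backgrounds outside the event of Lemma 1 contribute nothing in the limit, since (7) is at most polynomial in $n$.

Put

$$S(A)=\sum_i\sum_{t_a\in A}I_{i,a},\qquad S^*(A)=\sum_i\sum_{t_a\in A}I^*_{i,a}.$$

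The inner sum in $S^*(A)$ is an indicator. By exchangeability, for every $m\ge1$,

$$N^{m(k-2)}E\big[S^*(A)(S^*(A)-1)\cdots(S^*(A)-m+1)\big]\to\Big(\int_A\lambda\Big)^m. \tag{13}$$

The case $m=1$ of Lemma 3 also gives $E[S(\mathbb T)-S^*(\mathbb T)]=o(N^{2-k})$. Together with (12), this shows that, outside an event of probability $o(N^{2-k})$, the ties are exactly the jumps counted by $S^*$. With Lemma 2, this proves (a).

If $k=2$, then (13) shows that $S^*(A)$ converges to a Poisson variable with mean $\int_A\lambda$. Convergence of means and void probabilities on finite unions of intervals implies convergence to the Poisson process ([14], Proposition 16.17). Moving each point within its window does not affect the limit, so (b) follows.

If $k\ge3$, the first factorial moment of $S^*(\mathbb T)$ is $(\Lambda+o(1))N^{2-k}$, and the second is $O(N^{4-2k})$. Bonferroni's inequalities give (c). ∎

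### 3.5 Local linear weights

Let $q\ge1$, and put $U_i(t)=h^{-1}\log_{x(t)}X_i(t)$ where $W_i(t)>0$. Up to normalization, the local linear weights of Petersen and Müller [19], written in normal coordinates (compare [13]), are

$$W_i^{LL}=W_i\,(1-\langle\theta_n,U_i\rangle),\qquad \theta_n=\Big(\sum_iW_i\,U_i\otimes U_i\Big)^{-1}\sum_iW_iU_i .$$

**Proposition 1.** *Theorem 1 holds for these weights, with the same intensity $\lambda$.*

*Proof.* Work in a parallel frame along $x$. The proof of Lemma 1, together with $\int uK(|u|^2)du=0$, gives three further limits:

- $N^{-1}\sum W_iU_i\to0$ in $C^1(\mathbb T)$;
- $N^{-1}\sum W_iU_i\otimes U_i$ converges in $C^1(\mathbb T)$ to a positive definite matrix function;
- $A_n=N^{-1}\sum W_iU_i\,\phi_\delta(p,Y_i)\to0$ in $\|\cdot\|_*$.

The second limit is positive definite because (iii) forces $\int f(t,x(t),y)dy>0$. Add these limits to the definition of regularity. Then $\theta_n\to0$ in $C^1$, and the smoothed criterion $\tilde F_n-\langle\theta_n,A_n\rangle$ converges to $F$ in $\|\cdot\|_*$.

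Removing $m$ curves changes $\theta_n$ by $\Delta\theta=O(1/N)$, and changes its derivative by $O(1/(Nh))$. Lemma 2 therefore still holds, with the background weights computed from the background alone. In (11), the weight of curve $j$ has the same limit. The only new term is

$$-N^2\big\langle\Delta\theta(t),\,A_n(t,p)-A_n(t,\nu_n(t))\big\rangle,$$

where $A_n$ is taken over the background. It tends to zero, together with $\partial_s$, $\nabla_\eta$ and $\nabla_\eta^2$. The rest of the proof is unchanged. ∎

## 4. Fréchet mean curves in manifolds with a cut hypersurface

Now let $\mathcal M$ be any manifold as in Section 2. Take $q=0$, and drop $\xi$ from the notation.

A point $y_0$ is a *cleave point* of $p_0$ if exactly two minimizing geodesics join them, and the two points are conjugate along neither. Near $(p_0,y_0)$, one then has $\phi=\min(\phi_+,\phi_-)$ with $\phi_\pm$ smooth. The function $\sigma=\phi_+-\phi_-$ has nonzero gradient in each variable.

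Cleave points make up the cut locus, apart from a set of zero $(d-1)$-dimensional Hausdorff measure [10]. They therefore exist whenever the cut locus contains a hypersurface. Examples are the circle, flat tori and real projective spaces, including the rotation group $SO(3)$.

The first step bounds the influence of one observation, without any smoothness of the criterion. It adapts the link between stability and generalization known in learning theory [21]. Fix $t$ and a measurable minimizer $\hat p$ of $F_n(t,\cdot)$, and put

$$\rho_n(t)=\max\big\{d_{\mathcal M}(p,\hat p):\ nF_n(t,p)-nF_n(t,\hat p)\le D\,d_{\mathcal M}(p,\hat p)\big\}.$$

Every minimizer of $F_n(t,\cdot)$ lies within $\rho_n(t)$ of $\hat p$. Since $\phi$ is $D$-Lipschitz, so does every minimizer obtained after adding one arbitrary observation.

**Lemma 4.** *Under (i)–(iii), with $f>0$, one has $\sup_tE\rho_n(t)\le C/n$.*

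*Proof.* Drop $t$ from the notation. Let $T(\varepsilon)$ be the supremum of $|(F-F_n)(p)-(F-F_n)(\mu)|$ over $d_{\mathcal M}(p,\mu)\le\varepsilon$. By Hoeffding's inequality, the increments of $F-F_n$ are sub-Gaussian with scale $Cd_{\mathcal M}(p,p')/\sqrt n$. Chaining in a $d$-dimensional ball gives $ET(\varepsilon)^4\le C\varepsilon^4/n^2$. Set

$$\Xi=\sup_p\big\{(F-F_n)(p)-(F-F_n)(\mu)-\tfrac12(F(p)-F(\mu))\big\}.$$

With $\varepsilon_l=2^l/\sqrt n$, condition (iii) gives

$$\Xi\le T(\varepsilon_0)+\sum_{l\ge1}\big(T(\varepsilon_l)-c\varepsilon_l^2\big)_+.$$

Since $(a-b)_+\le a^4/b^3$, it follows that $E\Xi\le C/n$. Moreover, $F(\hat p)-F(\mu)\le2\Xi$ and $F_n(\mu)-F_n(\hat p)\le\Xi$. Writing $M_n=n\min F_n$, we obtain

$$EF(\hat p)\le F(\mu)+C/n,\qquad EM_n\ge nF(\mu)-C. \tag{14}$$

Add $m$ independent observations, and put

$$\Gamma=M_n+\sum_{l=1}^m\phi(\hat p,Y_{n+l})-M_{n+m}\ge0.$$

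Averaging over the subsamples of size $n$ gives $EM_n\le\frac n{n+m}EM_{n+m}$. Hence, by (14),

$$E\Gamma\le m\,EF(\hat p)-\frac m{n+m}EM_{n+m}\le\frac{Cm}n. \tag{15}$$

For every $p$, the set of $y$ with $\phi(\hat p,y)-\phi(p,y)\ge c_0d_{\mathcal M}(p,\hat p)$ contains a ball of radius $c_0$, where $c_0$ depends only on $\mathcal M$. To see this, let $\iota$ be the injectivity radius. If $d_{\mathcal M}(p,\hat p)\ge\iota/4$, take a ball about $p$. Otherwise, extend the geodesic from $\hat p$ to $p$ by a length $\iota/4$, and take a small ball about its endpoint. For $y$ in that ball, $\phi(\cdot,y)$ decreases at rate at least $\iota/8$ from $\hat p$ to $p$.

Since $f>0$, such a ball has probability at least $c_1$. Let $p$ attain $\rho_n$, and fix $m$ with $mc_0\ge D+1$. With conditional probability at least $c_1^m$, all the new observations fall in the ball. Evaluating the enlarged criterion at $p$ then gives $\Gamma\ge(mc_0-D)\rho_n\ge\rho_n$. Thus $c_1^mE\rho_n\le E\Gamma$, and (15) completes the proof. ∎

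**Theorem 2.** *Assume (i)–(iii), with $q=0$ and $f>0$. Suppose that, for some $t_0\in(0,1)$, the point $\mu(t_0)$ has a cleave point $y_0$. Suppose also that the normal velocity $\partial_y\sigma(\mu(t_0),y_0)\dot Y(t_0)$ is not almost surely constant under $Q_{t_0,y_0}$. Then, for every $\varepsilon>0$,*

$$\limsup_{n\to\infty}P(J_n<\varepsilon n)\le C\varepsilon .$$

*In particular, with probability tending to one, there is no continuous empirical Fréchet mean curve.*

*Proof.* Take a small convex ball $\mathcal U$ about $\mu(t_0)$, a small neighborhood $\mathcal U'$ of $y_0$, and a small interval $\mathbb J$ about $t_0$. The summands of $F_n$ are uniformly Lipschitz in $(t,p)$, so $F_n\to F$ uniformly. With probability tending to one, all minimizers at times in $\mathbb J$ therefore lie in $\mathcal U$.

Fix $S>0$ and an interval $[t,t']\subset\mathbb J$ of length $s=S/n$. Say that a curve $Y$ *separates $(p,p')\in\mathcal U^2$ with margin $\beta$* if it stays in $\mathcal U'$ on $[t,t']$, and if $\sigma(p,Y(t))$ and $\sigma(p',Y(t'))$ have opposite signs and absolute values at least $\beta$.

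**Step 1: separation forces a discontinuity.** A minimizer $p\in\mathcal U$ cannot satisfy $\sigma(p,Y_i)=0$ with $Y_i\in\mathcal U'$ (compare [15]). Indeed, squared distances are semiconcave, so the sum of the other terms has a supergradient $g$ at $p$. Minimality would force $g+\nabla\phi_+=0=g+\nabla\phi_-$, whereas $\nabla\phi_+\ne\nabla\phi_-$. By the intermediate value theorem, a selection that stays in $\mathcal U$, and whose endpoints are separated by a sample curve, is discontinuous somewhere in $[t,t']$.

**Step 2: a new curve separates any given pair with probability at least $cs$.** By the velocity hypothesis and (ii), there are open sets $O_\pm\subset\mathcal K$ and numbers $\alpha\in\mathbb R$, $\alpha_0>0$ with the following properties. First, $Q_{t,y}(O_\pm)\ge c$ near $(t_0,y_0)$. Second, once the neighborhoods are small enough,

$$\pm\{\sigma(p',Y(t'))-\sigma(p',Y(t))-\alpha s\}\ge\alpha_0s,\qquad Y\in O_\pm .$$

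Near $y_0$, use coordinates $y=(\bar y,\tau)$ with $\tau=\sigma(p,y)$. For small $\mathcal U$, the function $\sigma(p',\cdot)$ is 2-Lipschitz in $\tau$.

Fix $\bar y$. If $\sigma(p',(\bar y,0))+\alpha s\ge0$, consider the curves of $O_+$ with $Y(t)=(\bar y,\tau)$ and $-\alpha_0s/4\le\tau\le-\alpha_0s/8$. They satisfy $\sigma(p',Y(t'))\ge\alpha_0s/2$. Otherwise, use $O_-$ and reverse the signs. Integrating over $\bar y$ shows that, for large $n$ and uniformly in $p,p'\in\mathcal U$,

$$P\big(Y\text{ separates }(p,p')\text{ with margin }\beta\big)\ge cs,\qquad \beta=\alpha_0s/8. \tag{16}$$

**Step 3: some sample curve separates the minimizers.** Let $L_0$ be a Lipschitz constant of $\sigma$ in $p$, and put $\rho_*=\beta/(4L_0)$. For a sample of size $n$, let $\mathcal B$ be the event on which:

- the chosen minimizers $p,p'$ at times $t,t'$ lie in $\mathcal U$;
- $\rho_n(t)\le\rho_*$ and $\rho_n(t')\le\rho_*$;
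- no sample curve separates $(p,p')$ with margin $\beta/2$.

Take $n+1$ curves, and let $(p_i,p_i')$ be the minimizers computed without curve $i$. Let $\mathcal E_i$ be the event that this reduced sample lies in $\mathcal B$ and that curve $i$ separates $(p_i,p_i')$ with margin $\beta$.

These events are disjoint. On $\mathcal E_i\cap\mathcal E_l$, with $i\ne l$, both $p_i$ and $p_l$ lie within $\rho_*$ of a minimizer for all $n+1$ curves. They are thus within $2\rho_*$ of each other, and the same holds at time $t'$. Curve $i$ then separates $(p_l,p_l')$ with margin $\beta/2$, which contradicts $\mathcal E_l$.

By exchangeability and (16), $cs\,P(\mathcal B)\le P(\mathcal E_{n+1})\le1/(n+1)$. Hence $P(\mathcal B)\le C/S$. Lemma 4 also gives $P(\rho_n(t)>\rho_*)\le C/S$, and likewise at $t'$.

**Step 4: conclusion.** Call the interval *bad* if one of these three events occurs. Suppose that it is not bad, and that all minimizers lie in $\mathcal U$. Then a sample curve separates every pair of minimizers at $t,t'$, with margin $\beta/4$. By Step 1, every selection has a discontinuity in $[t,t']$.

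Choose at least $|\mathbb J|n/(3S)$ disjoint intervals of length $s$ in $\mathbb J$. By Markov's inequality, more than half of them are bad with probability at most $C/S$. Therefore

$$P\big(J_n<|\mathbb J|n/(6S)\big)\le C/S+o(1).$$

Taking $S=|\mathbb J|/(6\varepsilon)$ finishes the proof. ∎

## 5. An example in the sphere

Let $q=0$, and let $Y(0)\in\mathbb S_2$ have the positive density

$$f(y)=\frac1{4\pi}\Big(1+\frac25\,(y_3+y_1^2-y_2^2)\Big).$$

Let $Y$ solve

$$\dot Y=\frac{(1,0,0)\times Y}{4f(Y)}.$$

This flow preserves $f$, so $Y$ is stationary, with real analytic paths. The measure $Q_{t,y}$ is $f(y)$ times the point mass at the trajectory through $y$ at time $t$. Conditions (i) and (ii) follow.

The Funk–Hecke coefficients $\frac14\int_0^\pi\theta^2P_l(\cos\theta)\sin\theta\,d\theta$ of $\phi$, where $P_l$ is the Legendre polynomial, equal $-\pi^2/16$ for $l=1$ and $1/9$ for $l=2$. Hence

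$$F(p)=\text{const}-\frac{\pi^2}{40}\,p_3+\frac2{45}\,(p_1^2-p_2^2).$$

If $\mu$ is the north pole, then $F(p)-F(\mu)\ge(\pi^2/40-4/45)(1-p_3)$. Thus (iii) holds, and the population mean curve is constant. The Hessian eigenvalues are $\pi^2/40\mp4/45$, and the smaller one belongs to the $y_2$-axis.

The trajectory through the south pole has period $8/5>1$, so (iv) holds. Its velocity at that pole is parallel to the $y_2$-axis, with $f|\dot Y|=1/4$. Formula (4) gives

$$\Lambda=\frac\pi2\Big(\frac1{\pi^2/40-4/45}-\frac1{\pi^2/40+4/45}\Big)\approx5.27 .$$

Almost every sample curve stays strictly inside the injectivity radius of $\mu$, and at each fixed time the sample mean is almost surely unique. Nevertheless, the probability that the sample mean curve is continuous tends to $e^{-\Lambda}\approx0.005$.

## 6. Final comments

### 6.1 Contribution and open problems

Almost sure uniqueness of an empirical Fréchet curve, understood simultaneously in time, does not follow from smooth data and a nondegenerate population mean. It fails with probability tending to one under Theorem 2. When $\Lambda>0$, it fails with limiting probability $1-e^{-\Lambda}$ for $k=2$, and with probability of order $N^{2-k}$ for $k\ge3$.

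This does not contradict first-order convergence results, since the jumps in Theorem 1 have size $O(1/N)$. It concerns procedures that differentiate the estimated curve, bound its Lipschitz constant, or transport vectors along it. For $k\ge2$, the curve $\tilde\mu_n$ is an explicit $C^1$ replacement, within $O(1/N)$ of the original estimator.

In codimension one, only a lower bound has been proved, and only for the unweighted mean. A law of large numbers for $J_n/n$ remains open. The zonal kernels and signed radial weights of [20] are not covered here.

### 6.2 Bandwidth and time correlation

For $k=2$, the kernel enters (4) only through its integral, and the bandwidth does not enter at all. Within the range allowed by (i), tuning therefore changes the size of the jumps but not the limiting law of their number. For $k\ge3$ and $\Lambda>0$, a smaller bandwidth makes jumps more likely.

Dependence along each curve is arbitrary, subject to (i), (ii) and (iv). The proofs do use independence between curves, and their extension to the correlated samples of [20] is open.

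## Appendix A. Solution of the local minimization problem

Let $H$ be positive definite on $\mathbb R^d$, and let $\Pi$ be the orthogonal projection onto a subspace $V$ of dimension $k\ge2$. Define $B$, $b_l$ and $e_1$ as in Section 3.1. For $\kappa>0$ and $z\in V$, put

$$\Psi(\eta)=\tfrac12\langle H\eta,\eta\rangle-\kappa|z+\Pi\eta|,\qquad \Sigma=\{\kappa(b_1-B)e:\ e\in V,\ |e|\le1\}.$$

By duality, minimizing $\Psi$ is a trust-region problem, and $\Sigma$ corresponds to its classical "hard case" [16].

**Lemma 5.** *The minimizers of $\Psi$ have the form $\eta=\kappa H^{-1}e$, where $e\in V$ is a unit vector and $z+\Pi\eta$ is a positive multiple of $e$.*

*(a) If $z\notin\Sigma$, there is exactly one minimizer.*

*(b) If $b_1>b_2$ and $z$ lies in the relative interior of $\Sigma$, there are exactly two, with $e_+-e_-=2\vartheta e_1$ for some $\vartheta>0$.*

*In both cases, the Hessian of $\Psi$ is positive definite at each minimizer.*

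*Proof.* Write $-|z+\Pi\eta|$ as the minimum of $-\langle e,z+\eta\rangle$ over unit vectors $e\in V$, and minimize over $\eta$ first. The minimizers of $\Psi$ are then the points $\kappa H^{-1}e$, where $e$ maximizes

$$\varphi(e)=\langle e,z\rangle+\tfrac\kappa2\langle Be,e\rangle$$

on the unit sphere of $V$. If $z=(\alpha-\kappa B)e$ with $|e|=1$ and $\alpha\ge\kappa b_1$, then, for every unit vector $e'\in V$,

$$\varphi(e)-\varphi(e')=\tfrac12\langle(\alpha-\kappa B)(e'-e),e'-e\rangle\ge0. \tag{17}$$

Suppose that $z\notin\Sigma$. As $\alpha$ increases from $\kappa b_1$, the norm $|(\alpha-\kappa B)^{-1}z|$ decreases from a limit larger than one to zero. It equals one for some $\alpha>\kappa b_1$, and (17) gives uniqueness.

If $z\in\Sigma$, take $\alpha=\kappa b_1$. By (17), the maximizers are the unit solutions of $\kappa(b_1-B)e=z$. In case (b), there are two, with components $\pm\vartheta\ne0$ along $e_1$. In all cases, $z+\Pi\eta=\alpha e$.

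The Hessian of $\Psi$ at a minimizer is the quadratic form

$$\eta'\mapsto\langle H\eta',\eta'\rangle-\frac\kappa\alpha\big(|\Pi\eta'|^2-\langle e,\eta'\rangle^2\big).$$

The Cauchy–Schwarz inequality gives $|\Pi\eta'|^4\le\langle B\Pi\eta',\Pi\eta'\rangle\langle H\eta',\eta'\rangle$. Hence $|\Pi\eta'|^2\le b_1\langle H\eta',\eta'\rangle$, and for $\eta'\ne0$ equality requires $\Pi\eta'$ to be a nonzero eigenvector for $b_1$. The form is therefore positive definite when $\alpha>\kappa b_1$. In case (b), it is positive definite because $\langle e_\pm,e_1\rangle\ne0$. ∎
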